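# Does instrumental convergence rank options by power?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarsney (2025) argues that an agent with randomly generated goals tends to choose an option that contains a relabelled copy of its alternative, and shows that such tendencies cannot rank all options. I determine the exact strength of the first claim and strengthen the second. If the relabelling has order $d\ge2$, the optimal lower bound on the probability of choosing the more powerful option is $1/d$. So the claim holds for involutions and fails for every other relabelling. With $n\ge3$ outcomes, the *less* powerful option can even be chosen with probability above $1-1/(n-1)$ under every admissible prior, and this constant is optimal. Every finite reflexive relation occurs as a pattern of convergent comparisons. Finally, a chain of comparisons, each holding with probability at least $1-1/n$ under every prior, leads from near-absolute power to almost none. Above that threshold, one numerical measure agrees with all comparisons.

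## 1 Introduction

A familiar argument for worrying about advanced AI runs through *instrumental convergence*. Power helps with most goals, so we can expect an agent to seek it even when we don't know what the agent wants (Omohundro 2008; Bostrom 2012). Gallow (2024) and Thorstad (2026) dispute how much this reasoning establishes.

The formal results most relevant here rest on symmetry. Turner et al. (2021) let the permutations of a reward function vote. They show that, in suitable Markov decision processes, an option does not lose the vote if it contains a copy of its rival. Their copies must be made by an *involution*, a permutation that is its own inverse. Turner and Tadepalli (2022) obtain larger majorities when several suitable permutations are available.

Tarsney (2025) works with arbitrary finite decision trees and allows arbitrary permutations. I will call his five propositions T1–T5. The first two concern inclusion between sets of available lotteries. His most general positive results, T3 and T4, say that inclusion after a permutation is weakly convergent, and strictly convergent if the copy lies in the interior. His negative result, T5, says that no convergent ranking is complete.

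My aim is to find out how strong these tendencies are, and whether they fit together into a ranking. T3 and T4 turn out to be false as stated, and I replace them with sharp bounds that hold for every permutation. T5 is true, but understates the difficulty. Even where convergence gives a strong verdict, no informative measure of power can always agree with it.

Some of the results have ancestors in voting theory. McGarvey (1953) realized arbitrary patterns of majority preference, and McKelvey (1976) showed that chains of majority votes can lead anywhere. Greenberg (1979) and Nakamura (1979) studied when supermajority rules escape such instability. Turner et al. (2021, fn. 4) also warn that their pairwise majorities need not combine. What is different here is that we cannot choose the voters. Each utility function determines an electorate, and one family of trees must work for all these electorates at once.

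After the setup (§2), I characterize the convergent comparisons (§3) and prove the sharp bounds (§4). I then strengthen T5 in two ways (§§5–6). The longest proof is in an appendix.

## 2 Setup

The framework is Tarsney's. There are $n\ge3$ outcomes, and $\Delta\subset\mathbb R^n$ is the simplex of lotteries over them. Interiors are taken in the hyperplane containing $\Delta$. A finite decision tree $t$ makes available a convex polytope $\mathcal L(t)\subseteq\Delta$ of lotteries. Every nonempty polytope in $\Delta$ arises in this way, by letting the agent choose among its vertices.

An agent with utility function $u\in[0,1]^n$ values $t$ at $\max_{l\in\mathcal L(t)}\langle l,u\rangle$. Offered two trees, it takes the more valuable, and tosses a fair coin in case of a tie. A **prior** is a distribution of $u$ that:

- is invariant under permutations of the outcomes;
- gives positive probability to every set of positive volume;
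- gives probability zero to the constant functions.

Priors may have atoms. Write $P_\mu(t,t')$ for the probability that an agent drawn from prior $\mu$ chooses $t$ over $t'$.

Let $H=\{x\in\mathbb R^n:\sum_i x_i=0\}$, and let $S$ be its unit sphere, which is connected because $n\ge3$. Every nonconstant $u$ is a constant plus a positive multiple of a unique $x\in S$, its **direction**. Choices depend only on direction, so I will also treat priors as measures on $S$. They give positive mass to every nonempty open set.

For a polytope $K$, let $h_K(x)=\max_{y\in K}\langle y,x\rangle$, and abbreviate $h_{\mathcal L(t)}$ to $h_t$. An agent with direction $x$ compares $h_t(x)$ with $h_{t'}(x)$. Recall that $h_{K+K'}=h_K+h_{K'}$.

Permutations act by permuting coordinates. If $\pi t$ is the tree $t$ with its outcomes relabelled by $\pi$, then $h_{\pi t}(x)=h_t(\pi^{-1}x)$. The **orbit** of $x$ consists of all its permutations, and its **$\pi$-orbit** consists of the points $\pi^jx$. For $A\subseteq S$, let
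$$\nu_A(x)=\frac1{n!}\,\#\{\sigma:\sigma x\in A\}$$
be the fraction of the orbit lying in $A$. By symmetry, $\mu(A)=\int\nu_A\,d\mu$ for every prior and every Borel set $A$.

## 3 Instrumental convergence

Say that $t$ beats $t'$ **weakly**, **strictly** or **absolutely** if $P_\mu(t,t')$ is respectively at least $1/2$, greater than $1/2$, or equal to $1$ for every prior. A relation is instrumentally convergent in one of Tarsney's three senses when all its pairs have the corresponding property. To measure the strength of a comparison, define its **guarantee**
$$\gamma(t,t')=\inf_\mu P_\mu(t,t').$$

The orbit voting of Turner et al. gives an exact test. Score a direction $1$, $\frac12$ or $0$ according as $h_t-h_{t'}$ is positive, zero or negative there. Let $q_{t,t'}(x)$ be the average score on the orbit of $x$. It takes only finitely many values.

**Proposition 1.** *We have $\gamma(t,t')=\min_{x\in S}q_{t,t'}(x)$. Moreover, $t$ beats $t'$:*

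1. *weakly iff $q_{t,t'}\ge1/2$ everywhere;*
2. *strictly iff, in addition, $q_{t,t'}>1/2$ for a positive volume of utility functions;*
3. *absolutely iff $\mathcal L(t')$ lies in the interior of $\mathcal L(t)$.*

*Proof.* Symmetry gives $P_\mu(t,t')=\int q_{t,t'}\,d\mu$. Given a nonconstant $u$, put weight $1-\varepsilon$ uniformly on its permutations and weight $\varepsilon$ uniformly on the cube. This is a prior, and letting $\varepsilon\to0$ proves the formula for $\gamma$, and hence (1).

The condition in (2) is sufficient because every prior charges sets of positive volume. It is necessary because the uniform distribution on the cube is a prior.

Finally, $\gamma=1$ iff $h_t>h_{t'}$ throughout $S$. By compactness, this holds iff $\mathcal L(t)$ contains a neighbourhood of $\mathcal L(t')$. ∎

Part (3) supplies the converse of T2: interiority is the largest absolutely convergent relation.

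We also need a way to build trees with prescribed comparisons. Let $\mathcal D$ be the set of functions on $S$ of the form $h_P-h_Q$, where $P,Q\subset H$ are polytopes. Part (i) below is classical (see Schneider 2014, §1.7).

**Lemma 1.** *(i) $\mathcal D$ is a permutation-invariant vector space that contains the linear functions and is closed under maxima and minima. It is uniformly dense in the continuous functions on $S$.*

*(ii) Given $f_1,\dots,f_m\in\mathcal D$, there are polytopes $W_i\subset H$ and a positive permutation-invariant function $w$ with $h_{W_i}=w+f_i$. For all small $c>0$, there are trees $t_i$ with $h_{t_i}=c(w+f_i)$ whose lottery sets lie in the interior of $\Delta$.*

*Proof.* (i) The closure properties follow from Minkowski addition and the identity
$$\max(h_P-h_Q,\;h_{P'}-h_{Q'})=h_{\operatorname{conv}((P+Q')\cup(P'+Q))}-h_{Q+Q'}.$$
Members of $\mathcal D$ can take any prescribed values at two distinct points. If the points are not antipodal, use a linear function. If they are, use a combination of its positive and negative parts. The lattice form of the Stone–Weierstrass theorem now gives density.

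(ii) Let $\bar l$ be the uniform lottery and $B=\Delta-\bar l$, so that $0<h_B\le1$ on $S$. Write $f_i=h_{P_i}-h_{Q_i}$, and put
$$W=B+\sum_i\sum_\sigma\sigma Q_i,\qquad w=h_W.$$
Then $w$ is invariant, and it is positive because $\sum_\sigma\sigma Q_i$ is a symmetric convex subset of $H$ and so contains $0$. Form $W_i$ by replacing the summand indexed by $(i,\mathrm{id})$ with $P_i$. Take $\mathcal L(t_i)=\bar l+cW_i$. ∎

## 4 Is permuted power a convergent instrumental goal?

Here are Tarsney's two most general power relations, with the permutation made explicit.

> **Permuted inclusion.** $t$ *$\pi$-includes* $t'$ iff $\mathcal L(\pi t')\subseteq\mathcal L(t)$.
>
> **Permuted interiority.** $t$ *$\pi$-encloses* $t'$ iff $\mathcal L(\pi t')$ lies in the interior of $\mathcal L(t)$.

T3 asserts that the first condition makes $t$ beat $t'$ weakly. T4 asserts that the second makes it do so strictly.

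Three outcomes suffice for a counterexample. Let $t'$ deliver the lottery $l=(\frac12,\frac13,\frac16)$, and let $\pi l=(\frac16,\frac12,\frac13)$. Let $t$ deliver $\pi l$ with probability $0.9$, and otherwise give the agent a free choice of outcome. Then $t$ $\pi$-encloses $t'$. But consider these agents:

| Utility function | Value of $t$ | Value of $t'$ |
|---|---|---|
| $(0,1,1)$ | $0.85$ | $1/2$ |
| $(1,0,1)$ | $0.55$ | $2/3$ |
| $(1,1,0)$ | $0.70$ | $5/6$ |

A prior concentrated near these three functions chooses $t$ with probability close to $1/3$.

The proofs of T3 and T4 assume that a set of lotteries and its permuted copy are equally likely to be preferred to one another. Symmetry gives only $P_\mu(t',\pi t')=P_\mu(\pi t',\pi^2t')$. This yields the assumption when $\pi^2$ is the identity, but not in general.

To see what is true, suppose that $t$ $\pi$-encloses $t'$, and put
$$A=\{x\in S:h_{t'}(\pi^{-1}x)\ge h_{t'}(x)\}.\tag{1}$$
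Every agent in $A$ strictly prefers $t$. The set $A$ is closed. It meets every $\pi$-orbit, since it contains any point of that $\pi$-orbit at which $h_{t'}$ is smallest. The next lemma says that this is essentially the only constraint on who chooses power.

**Lemma 2.** *Let $U\subseteq S$ be open and meet every $\pi$-orbit. There are trees such that $t$ $\pi$-encloses $t'$, while every agent with direction outside $U$ strictly prefers $t'$ both to $t$ and to $\pi t'$.*

*Proof.* Let $d$ be the order of $\pi$. Take a continuous $b_0\ge0$ that is positive exactly on $U$, and set
$$\psi(x)=\frac1d-\frac{b_0(x)}{\sum_{j=1}^d b_0(\pi^jx)},\qquad F(x)=\frac1d\sum_{j=1}^d j\,\psi(\pi^jx).$$
The denominator is positive by hypothesis. Since $\sum_{j=1}^d\psi(\pi^jx)=0$, we get $F(x)-F(\pi^{-1}x)=\psi(x)$. Outside $U$, this equals $1/d$.

Choose $f\in\mathcal D$ within $1/(4d)$ of $F$. Lemma 1 gives a tree $t'$ with $h_{t'}=c(w+f)$ and lottery set in the interior of $\Delta$. As $w$ is invariant, $h_{t'}-h_{\pi t'}\ge c/(2d)$ outside $U$. Now take $\mathcal L(t)=\mathcal L(\pi t')+\eta B$, where $0<\eta<c/(2d)$ is small enough to keep this set in $\Delta$. ∎

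We can now replace T3 and T4.

**Proposition 2.** *Let $\pi$ have order $d\ge2$.*

*(a) If $t$ $\pi$-includes $t'$, then $P_\mu(t,t')\ge1/d$ for every prior. If $t$ $\pi$-encloses $t'$, the inequality is strict.*

*(b) For every prior $\mu$ with a density and every $\varepsilon>0$, there are trees such that $t$ $\pi$-encloses $t'$ and $P_\mu(t,t')<1/d+\varepsilon$.*

*Proof.* (a) Since $\mu$ is invariant under $\pi$, we may compute $P_\mu(t,t')$ by integrating the average score of $x,\pi x,\dots,\pi^{d-1}x$. Put $y_j=h_{t'}(\pi^jx)$, with indices modulo $d$. Inclusion gives $h_t(\pi^jx)\ge y_{j-1}$. If the $y_j$ are all equal, every score is at least $1/2\ge1/d$. Otherwise $y_{j-1}>y_j$ for some $j$, and that index scores $1$. Either way the average is at least $1/d$.

Now assume enclosure, and take $A$ from (1). The $d$ nonempty closed sets $\pi^{-j}A$ cover the connected space $S$, so two of them meet. At a common point, two indices strictly favour $t$. They still do so on a neighbourhood of that point. This neighbourhood has positive mass, and the average score on it is at least $2/d$.

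(b) The directions with distinct coordinates fall into $n!$ chambers, one for each ordering of the coordinates. Each has mass $1/n!$, and their boundaries have mass zero. The powers of $\pi$ permute the chambers in classes of size $d$. Choose one chamber from each class, and let $C$ be the union of their closures. Then $C$ meets every $\pi$-orbit and $\mu(C)=1/d$. Apply Lemma 2 to an open $U\supseteq C$ with $\mu(U)<1/d+\varepsilon$. ∎

The case $d=2$ recovers the convergence claims of T3 and T4 for involutions. For every permutation of higher order they fail, even when utilities are independent and uniformly distributed.

If all permutations are allowed, the infimum of the probability of choosing the more powerful tree is exactly the reciprocal of the largest order of a permutation of $n$ objects. By Landau's (1903) estimate of that order, it is
$$\exp\!\big(-(1+o(1))\sqrt{n\log n}\,\big).$$

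Part (b) fixes the prior and then chooses the trees. One might still hope that the more powerful tree is always favoured by *some* prior. It need not be, and we can say exactly how badly it can lose.

**Proposition 3.** *Let $n\ge3$.*

*(a) For every $n$-cycle $\pi$, there are trees such that $t$ $\pi$-encloses $t'$ and, under every prior,*
$$P_\mu(t',t)>1-\frac1{n-1}\qquad\text{and}\qquad P_\mu(t',\pi t')>1-\frac1{n-1}.$$

*(b) For every permutation $\pi$, if $t$ $\pi$-encloses $t'$, then $\gamma(t',t)\le1-\frac1{n-1}$.*

The proof is in the appendix. Since $1-1/(n-1)\ge1/2$, the less powerful tree in (a) strictly beats the more powerful one. By symmetry, each tree in the sequence
$$t',\ \pi t',\ \pi^2t',\ \dots,\ \pi^nt'=t'$$
also strictly beats the next. So there is a cycle of strictly convergent comparisons among relabellings of a single tree.

## 5 Convergence is not an ordering

The proof of T5 exhibits two trees neither of which weakly beats the other. We have now seen that convergence also has cycles. In fact, weak convergence obeys no constraint on finite sets of trees beyond reflexivity.

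**Proposition 4.** *Let $n\ge3$, and let $R$ be any reflexive relation on $\{1,\dots,m\}$. There are trees $t_1,\dots,t_m$ with*
$$\gamma(t_i,t_j)=\begin{cases}1/2&\text{if }iRj,\\0&\text{otherwise.}\end{cases}$$
*Moreover, $t_i$ strictly beats $t_j$ iff $iRj$ and not $jRi$.*

*Proof.* For each positive integer $s$, let $b_s(x)$ be the positive part of the minimum of the linear functions
$$(x_1-x_2)-s(x_2-x_3),\qquad (s+1)(x_2-x_3)-(x_1-x_2),\qquad x_r-x_{r+1}\quad(1\le r<n).$$
Then $b_s\in\mathcal D$. The sets $\{b_s>0\}$ are nonempty, open and pairwise disjoint. They lie in the chamber $x_1>\dots>x_n$, so an orbit meets their union in at most one point.

Let $E$ be the set of pairs $(i,j)$ for which $jRi$ fails. Assign a different one of these functions, $b_{ij}$, to each pair in $E$. Following McGarvey's cancellation idea, define coefficients $a^{ij}_k(\sigma)$ by this table:

| | $k=i$ | $k=j$ | other $k$ |
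|---|---|---|---|
| $\sigma$ even | $2$ | $1$ | $0$ |
| $\sigma$ odd | $-1$ | $-2$ | $0$ |

Obtain the trees by applying Lemma 1 to
$$f_k(x)=\sum_{(i,j)\in E}\ \sum_\sigma a^{ij}_k(\sigma)\,b_{ij}(\sigma x).$$

On an orbit that misses all the sets $\{b_{ij}>0\}$, all the trees tie. This includes every orbit with a repeated coordinate.

Suppose instead that an orbit contains a point $y$ with $b_{ij}(y)>0$. Then $f_k(\sigma^{-1}y)=a^{ij}_k(\sigma)\,b_{ij}(y)$. So $t_i$ is preferred to $t_j$ on the whole orbit. Every other pair of trees either ties throughout the orbit or splits it equally. Both conclusions now follow from Proposition 1. ∎

T5 follows by taking $R$ to be equality on two elements. Other choices of $R$ give any finite arrangement of strict victories, ties and incomparabilities, with as few as three outcomes.

## 6 Near-absolute power

The victories in Proposition 4 have guarantee only $1/2$. Perhaps stronger comparisons behave better, especially for the nearly all-powerful agents whose behaviour Tarsney expects to be easiest to predict. There is an exact threshold at which they begin to do so. Define
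$$\Phi(t)=\sum_{i=1}^n\ \max_{l\in\mathcal L(t)}l_i,$$
which adds up the agent's ability to bring about each single outcome.

**Proposition 5.** *Let $n\ge3$.*

*(a) Suppose $\mathcal L(t)$ lies in the interior of $\Delta$ and $\mathcal L(t')$ has nonempty interior. Then there are trees $t=t_0,t_1,\dots,t_m=t'$ with $\gamma(t_{i+1},t_i)\ge1-1/n$ for all $i$.*

*(b) If $\gamma(t',t)>1-1/n$, then $\Phi(t')>\Phi(t)$.*

*In particular, the relation $\gamma\ge\theta$ is acyclic iff $\theta>1-1/n$.*

*Proof.* (b) Apply Proposition 1 to the orbit of the $n$ indicator utility functions. Their scores in favour of $t'$ total more than $n-1$. So none of them prefers $t$, and at least one prefers $t'$. Summing their valuations gives the result.

(a) We first find a chain that shrinks one polytope. We then use it to move an arbitrary lottery set.

Given $v\in S$, take an open ball $U$ about $v$ whose radius is less than half the smallest distance between distinct points of the orbit of $v$. If $\sigma x$ and $\tau x$ both lie in $U$, the triangle inequality forces $\tau\sigma^{-1}v=v$. A nonconstant vector is fixed by at most $(n-1)!$ permutations. Hence $\nu_U\le1/n$ everywhere, and $\mu(U)\le1/n$ for every prior.

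Cover $S$ by such balls $U_1,\dots,U_r$. Take a continuous partition of unity $b_1,\dots,b_r$, with $b_j=0$ outside $U_j$. Put $f_0=0$, and for $1\le j\le r$ choose $f_j\in\mathcal D$ within $1/(8r)$ of
$$\frac j{2r}-(b_1+\dots+b_j).$$
Then $f_j>f_{j-1}$ outside $U_j$, while $f_r<-1/4$ everywhere. Lemma 1 gives polytopes $W_0,\dots,W_r\subset H$ with
$$h_{W_0}>0,\qquad h_{W_j}>h_{W_{j-1}}\ \text{outside }U_j,\qquad h_{W_r}<h_{W_0}-\tfrac14.\tag{2}$$

Pick $p$ in the interior of $\mathcal L(t')$, and put $K_s=(1-s)\mathcal L(t)+sp$ for $0\le s\le1$. These sets lie in one compact subset of the interior of $\Delta$. Choose $\varepsilon>0$ so that every $K_s+\varepsilon W_j$ lies in $\Delta$ and $p+\varepsilon W_0$ lies in the interior of $\mathcal L(t')$. Then choose an integer $M$ so that $|h_{K_s}-h_{K_{s+1/M}}|<\varepsilon/4$ on $S$ whenever $0\le s\le 1-1/M$.

Identify trees with their lottery sets. Begin by moving from $K_0=\mathcal L(t)$ to $K_0+\varepsilon W_0$. Next, for $s=0,1/M,\dots,1-1/M$ in turn, make the moves
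$$K_s+\varepsilon W_0\ \to\ K_s+\varepsilon W_1\ \to\ \cdots\ \to\ K_s+\varepsilon W_r\ \to\ K_{s+1/M}+\varepsilon W_0.$$
Finish by moving from $K_1+\varepsilon W_0=p+\varepsilon W_0$ to $\mathcal L(t')$.

By (2), each move from $W_{j-1}$ to $W_j$ is strictly preferred outside $U_j$, so it has guarantee at least $1-1/n$. By (2) and the choices of $\varepsilon$ and $M$, every other move is strictly preferred in every direction.

Taking $t=t'$ gives a cycle, and together with (b) this proves the last assertion. ∎

For example, take a small $\eta>0$ and let
$$\mathcal L(t)=(1-\eta)\Delta+\eta\bar l,\qquad \mathcal L(t')=\eta\Delta+(1-\eta)\bar l.$$
In $t$, the agent can secure any outcome with probability at least $1-\eta$. In $t'$, it cannot shift the probability of any event by more than $\eta$. Yet a chain leads from $t$ to $t'$ in which every step is chosen with probability at least $1-1/n$, whatever the prior. No individual agent has cyclic preferences here, since different agents dissent at different steps.

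Because $1-1/n>1/2$, every step is strictly convergent. This has a consequence for any attempt to measure power.

**Corollary.** *Suppose a real-valued function of decision trees never assigns a lower value to a tree than to one that it strictly beats. Then the function is constant on the trees whose lottery sets are full-dimensional and lie in the interior of $\Delta$.*

*Proof.* Proposition 5(a) joins any two such trees in both directions. ∎

T5 shows that a numerical measure of power must make some comparisons that convergence does not support. The corollary shows that, unless the measure is constant on all these trees, it must also reverse some comparisons that convergence does support.

## 7 Conclusion

Permuted power is a convergent instrumental goal when the permutation is an involution. For a permutation of order $d\ge2$, the general guarantee is exactly $1/d$. Convergent comparisons can run against power with probability tending to one as the number of outcomes grows. They are sure to fit a single numerical scale when their guarantees exceed $1-1/n$, and not otherwise.

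These results leave two questions open. First, I have not bounded the size of the trees or the length of the chains, so I have not shown how often such reversals arise in simple or realistic environments. Second, the results are about ignorance of an agent's goals. They do not tell us which priors describe the agents that training actually produces. The positive results for ordinary inclusion, T1 and T2, are unaffected, as are the involution-based theorems of Turner et al.

## Appendix: Proof of Proposition 3

*Proof of (b).* Take $A$ from (1). By Proposition 1, it suffices to find $x$ with $\nu_A(x)\ge1/(n-1)$. Let $e_i$ be the indicator of outcome $i$.

Suppose $\pi$ has at least two cycles, counting fixed points. The directions of $e_1,\dots,e_n$ form an orbit containing at least two $\pi$-orbits. On this orbit, $\nu_A\ge2/n\ge1/(n-1)$.

Otherwise, relabel so that $\pi e_i=e_{i+1}$ cyclically. For $0\le s\le1$, let $x_s$ be the direction of $(1-s)e_1+se_2$. The $n$ closed sets
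$$I_j=\{s\in[0,1]:\pi^jx_s\in A\}\qquad(j\bmod n)$$
cover $[0,1]$. If they were pairwise disjoint, some $I_j$ would be the whole interval. But $x_1=\pi x_0$, so $1\in I_j$ implies $0\in I_{j+1}$, a contradiction. Hence some $s$ lies in two of them.

No nonidentity power of $\pi$ preserves $\{1\}$, $\{2\}$ or $\{1,2\}$, because $n\ge3$. So the $\pi$-orbit of $x_s$ contains two distinct points of $A$. The full orbit of $x_s$ has size $N\le n(n-1)$. It splits into at least $N/n$ $\pi$-orbits, each meeting $A$. Therefore
$$\nu_A(x_s)\ge\frac1n+\frac1N\ge\frac1{n-1}.\qquad∎$$

For (a), we need an open set that meets every $\pi$-orbit but takes only a small share of each full orbit. We will select points by maximizing a generic function. A similar use of general position, to limit how often an orbit visits a boundary, appears in topological dynamics (Lindenstrauss 1999).

For $x\in S$, let $k(x)$ be its number of distinct coordinate values and $N(x)$ the size of its orbit. Fix a direction $x^*$ with distinct coordinates.

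**Lemma 3.** *There is a continuous $g:S\to\mathbb R$ that takes at least $N(x)-(k(x)-2)$ distinct values on the orbit of every $x$, and is injective on the orbit of $x^*$.*

*Proof.* Let $G$ be the space of polynomials on $H$ of degree less than $n!$. Its members can take arbitrary values at any $n!$ or fewer distinct points.

Fix an ordered partition of the outcomes into $k\ge2$ blocks. Let $Z$ consist of the directions that are constant on each block and strictly decrease from block to block. This is a smooth manifold of dimension $k-2$. Its points all have the same stabilizer, so there are permutations $\sigma_1,\dots,\sigma_N$ such that $\sigma_1x,\dots,\sigma_Nx$ lists the orbit of each $x\in Z$ without repetition. The map
$$\Psi:G\times Z\to\mathbb R^N,\qquad \Psi(g,x)=\big(g(\sigma_1x),\dots,g(\sigma_Nx)\big)$$
is a submersion, because it is already linear and onto in $g$.

If $g$ takes at most $N-k+1$ values on the orbit of $x$, then $\Psi(g,x)$ lies in one of finitely many subspaces of codimension $k-1$, each defined by equalities between coordinates. The preimage of such a subspace is a manifold of dimension
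$$\dim G+(k-2)-(k-1)=\dim G-1.$$
Its projection to $G$ therefore has measure zero. There are finitely many ordered partitions, and injectivity on the orbit of $x^*$ excludes only finitely many hyperplanes. So almost every $g\in G$ works. ∎

**Lemma 4.** *Let $\pi$ be an $n$-cycle. If the orbit of $x$ splits into $c$ $\pi$-orbits, then*
$$c+k(x)-2\le\frac{N(x)}{n-1}.$$

*Proof.* Write $k=k(x)$ and $N=N(x)$. Let $y$ be uniform on the orbit, and put $\rho=\sum_{j=1}^{n-1}\Pr(\pi^jy=y)$. Burnside's lemma gives $c=N(1+\rho)/n$, so we must prove
$$\rho+\frac{n(k-2)}N\le\frac1{n-1}.\tag{3}$$
For each divisor $d$ of $n$, exactly $\varphi(d)$ powers of $\pi$ have order $d$, where $\varphi$ is Euler's function. All cycles of such a power have length $d$.

Suppose an $m$-element set is divided into blocks of size $d\ge2$, and let $1\le a\le m/2$. Let $R_d(m,a)$ be the probability that a uniformly random $a$-element subset is a union of blocks. It is zero unless $d\mid a$, in which case
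$$R_d(m,a)=\frac{\binom{m/d}{a/d}}{\binom ma}=\prod_{0<i<a,\ d\nmid i}\frac{a-i}{m-i}.$$
The product is nonempty and each factor is less than $1/2$. So $R_d(m,a)\le1/2$ in all cases. I claim that, for $1\le a\le n/2$,
$$T(a):=(n-1)\sum_{d\mid n,\ d>1}\varphi(d)\,R_d(n,a)\le1.\tag{4}$$

Only divisors of $a$ contribute. Using $n\ge2a$, we have $T(1)=0$, $T(2)\le1$, and
$$T(3)\le\frac4{n-2}\le1,\qquad T(4)\le\frac3{n-3}+\frac{12}{(n-2)(n-3)}\le\frac35+\frac25=1.$$

Now let $a\ge5$ and $d\mid a$. The factors $i=1$ and $i=a-1$ have product at most $1/(n-1)$. If $d\ge3$, the further factors $i=2$ and $i=a-2$ have product at most $1/(a+2)$. If $d=2$, the further factor $i=a-3$ is at most $3/(a+2)$. Since $\sum_{d\mid a}\varphi(d)=a$, we get $T(a)\le(a-1)/(a+2)$ for odd $a$ and $T(a)\le(a+1)/(a+2)$ for even $a$. This proves (4).

Let $a_1\le\dots\le a_k$ be the multiplicities of the coordinate values, so that $N=n!/\prod_i a_i!$. There are three cases.

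*Case 1: $k=2$.* Then $\rho=T(a_1)/(n-1)$, and (3) follows from (4).

*Case 2: $k\ge3$ and $a_1=1$.* No nonidentity power of $\pi$ fixes $y$, so $\rho=0$. Also $\prod_i a_i!\le(n-k+1)!$, which gives
$$N\ge n(n-1)\cdots(n-k+2)\ge n(n-1)(k-2).$$
So (3) holds.

*Case 3: $k\ge3$ and $a_1\ge2$.* For $y$ to be fixed by a given power of order $d$, the positions of its first value must form a union of cycles of that power. The positions of its second value must then form a union of the remaining cycles. This has probability at most
$$R_d(n,a_1)\,R_d(n-a_1,a_2)\le\tfrac12R_d(n,a_1)$$
when $d\mid a_1$, since $a_2\le(n-a_1)/2$, and probability zero otherwise. By (4), $\rho\le1/(2(n-1))$.

Moreover, $k\le n/2$ and $\prod_i a_i!\le2!\,2!\,(n-4)!$. Hence
$$\frac{n(k-2)}N\le\frac{2(n-4)}{(n-1)(n-2)(n-3)}\le\frac1{2(n-1)},$$
where the last step uses $n^2-9n+22>0$. Adding the two bounds gives (3). ∎

*Proof of (a).* Take $g$ from Lemma 3, and let
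$$C=\{x\in S:g(x)\ge g(\pi^jx)\text{ for all }j\}.$$
This set is closed and meets every $\pi$-orbit.

Fix $x$, and suppose the $c$ $\pi$-orbits in its orbit contain $m_1,\dots,m_c$ points of $C$ respectively. Within each $\pi$-orbit these points share a value of $g$. So $g$ takes at most $N(x)-\sum_i(m_i-1)$ values on the orbit. Lemmas 3 and 4 give
$$\sum_i m_i\le c+k(x)-2\le\frac{N(x)}{n-1}.$$
Thus $\nu_C\le1/(n-1)$ everywhere. Injectivity on the orbit of $x^*$ gives $\nu_C(x^*)=1/n$.

Let $C_\delta$ be the closed $\delta$-neighbourhood of $C$. For each fixed $x$, we have $\nu_{C_\delta}(x)=\nu_C(x)$ once $\delta$ is small enough. The sets
$$\{x:\nu_{C_\delta}(x)>1/(n-1)\}$$
are finite unions of finite intersections of closed sets, so they are closed. They decrease to the empty set as $\delta\downarrow0$. By compactness, one of them is empty.

Fix such a $\delta$, small enough that also $\nu_{C_\delta}(x^*)=1/n$. Since $C_\delta$ is closed, $\nu_{C_\delta}\le1/n$ on a neighbourhood of $x^*$. Every prior gives that neighbourhood positive mass. So the open $\delta$-neighbourhood $U$ of $C$ satisfies
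$$\mu(U)\le\int\nu_{C_\delta}\,d\mu<\frac1{n-1}$$
for every prior. Applying Lemma 2 to $U$ completes the proof. ∎
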